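# Approximating Range Assignment Polyhedra for Spanning Trees and Arborescences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baumann and Buchheim associate three polyhedra with a range assignment problem and describe them completely when the topology is unrestricted. We ask how closely they can be approximated in polynomial time under connectivity constraints, if the edge variables must be exact and only the power variables may be scaled. For spanning trees on $n$ nodes, the best factor for the two larger models is $(1+o(1))\ln n$ unless P = NP, while the compact model admits $3/2+\varepsilon$. For spanning arborescences, none of the three admits a factor $O(\log n)$ unless P = NP, or $\log^{2-\varepsilon}n$ unless NP has quasi-polynomial algorithms, although the broadcast problem itself is $O(\log n)$-approximable. A matching upper bound for arborescences remains open.

## 1 Introduction

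In a range assignment problem, one chooses a network from a family $X$ of feasible topologies, and every node pays for its most expensive link. Baumann and Buchheim [3] compare three linearizations of this objective. They use one variable per node and range, one per node, and one for the total power, respectively. The corresponding polyhedra are related by projections and are described completely in [3] for the unconstrained case. For constrained problems, these descriptions are combined with a description of $X$.

This raises the question of how good any tractable relaxation of the three polyhedra can be. We say that a relaxation has *stretch* $\rho$ if each of its points moves into the true polyhedron when its power variables are multiplied by $\rho$. The edge variables stay fixed, so the relaxation must describe $\operatorname{conv}X$ exactly. This is possible in polynomial time for two of the families considered in [3]: spanning trees, which model symmetric connectivity, and spanning arborescences, which model broadcast.

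Earlier approximation results concern nonnegative objective functions. For min-power spanning trees, the ratio $5/3+\varepsilon$ of Althaus et al. [1] was improved to $3/2+\varepsilon$ by Grandoni [11]. The version with node weights has an $O(\log n)$-approximation [16], and so does broadcast [6]. The latter bound survives the addition of nonnegative node weights and linear arc costs, because the problem is then a quasi-bipartite directed Steiner tree problem [10]. Such guarantees do not bound the stretch, since they allow a loss in the linear part of the objective.

For spanning trees, we show that this loss can be avoided. We obtain stretch $2+\ln n$ for the two larger models, with an optimal leading constant unless P = NP, and we extend Grandoni's ratio to the whole polyhedron of the compact model.

Our main result is that the loss cannot be avoided for arborescences. Under standard complexity assumptions, even the compact polyhedron has no tractable relaxation of stretch $\log^{2-\varepsilon}n$. The proof uses a recursive composition modeled on that of Halperin and Krauthgamer [13] for group Steiner trees. Their construction relies on chains of optional nodes, which a spanning arborescence does not have. We show that faces of the arborescence polytope can take over this role.

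Section 2 defines the polyhedra and the stretch. Section 3 examines relaxations that treat every node separately. Spanning trees and arborescences are the subjects of Sections 4 and 5.

## 2 Models and Relaxations

Let $G=(V,E)$ have $n\ge2$ nodes and costs $c\ge0$. Let $\delta(v)$ be the set of edges at $v$, or of arcs leaving $v$ if $G$ is directed, and let $\Delta=\max_v|\delta(v)|$. We identify subsets of $E$ with their incidence vectors and assume that $X\subseteq\{0,1\}^E$ is nonempty.

In a *two-point instance*, the graph or digraph is complete, every node is placed at $0$ or $1$ on the real line, and costs are squared distances. All our lower bounds hold for such instances.

### 2.1 The Three Polyhedra

For $t\in C_v=\{c_e\mid e\in\delta(v)\}$, let $\delta_t(v)=\{e\in\delta(v)\mid c_e\ge t\}$. Define

$$f_{vt}(x)=\max_{e\in\delta_t(v)}x_e,\qquad f_v(x)=\max_{e\in\delta(v)}c_ex_e,\qquad f(x)=\sum_{v\in V}f_v(x),$$

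where an empty maximum is zero. If $t^-$ is the predecessor of $t$ in $C_v$, or zero if there is none, then $f_v=\sum_t(t-t^-)f_{vt}$ on binary vectors.

A family $(g_j)$ of nonnegative functions defines the polyhedron

$$P=\operatorname{conv}\{(x,y)\mid x\in X,\ y_j\ge g_j(x)\text{ for all }j\}.$$

The families $(f_{vt})$, $(f_v)$ and $(f)$ give $P_1^+(X)$, $P_2(X)$ and $P_3(X)$. The last two are the polyhedra of [3]. The first is the polytope of the standard model, written in incremental variables and closed upwards in $y$.

### 2.2 The Stretch of a Relaxation

A *relaxation* of $P$ is a polyhedron $R\supseteq P$ on which $y\ge0$. It has *stretch at most $\rho$* if

$$(x,y)\in R\quad\Longrightarrow\quad(x,\rho y)\in P.$$

Equivalently, every $(x,y)\in R$ admits a random topology $T\in X$ with edge probabilities exactly $x$ and $\mathbb E\,g_j(T)\le\rho y_j$ for all $j$. A family of relaxations is *tractable* if linear functions can be minimized over it in polynomial time.

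Projecting by $y_v=\sum_t(t-t^-)y_{vt}$ or by $y=\sum_v y_v$, and closing upwards, preserves tractability and does not increase the stretch. Upper bounds thus pass from $P_1^+(X)$ to $P_2(X)$ to $P_3(X)$, and hardness results pass in the opposite direction.

The following criterion is a variant of a standard argument; compare [7].

**Lemma 1.** *A relaxation $R$ has stretch at most $\rho$ if and only if, for all $(x,y)\in R$, $w\in\mathbb R^E$ and $\lambda\ge0$, some $T\in X$ satisfies*

$$w(T)+\sum_j\lambda_jg_j(T)\le w^\top x+\rho\,\lambda^\top y.$$

*Proof.* A point lies in $P$ if and only if every linear function is at least as large there as its minimum over $P$. The minimum of $w^\top x+\lambda^\top y$ is finite exactly for $\lambda\ge0$, and it is then attained at some point $(T,g(T))$. ∎

In particular, a relaxation of small stretch estimates the power on every face of $\operatorname{conv}X$.

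**Lemma 2.** *Let $R$ have stretch at most $\rho$. Let $w\in\mathbb Z^E$, $\beta=\min_X w$, $\lambda\ge0$, and $g=\sum_j\lambda_jg_j$. Put $\gamma=\min\{g(T)\mid T\in X,\ w(T)=\beta\}$. If $W\ge\max_Xg$, then*

$$\gamma\le\min_{(x,y)\in R}\big(W(w^\top x-\beta)+\rho\,\lambda^\top y\big)\le\rho\gamma.$$

*Proof.* The upper bound follows from $R\supseteq P$. By Lemma 1, the middle term is at least $\min_{T\in X}\big(W(w(T)-\beta)+g(T)\big)=\gamma$. ∎

## 3 Relaxations Built from Single Nodes

Let $P_{f_v}(X)$ be the polyhedron of the single function $f_v$, extended trivially to the other power variables. In the unconstrained case, $P_2(X)$ equals

$$R_0=\bigcap_{v\in V}P_{f_v}(X)$$

by [3, Corollary 2]. In the constrained case, $R_0$ satisfies all valid inequalities that involve at most one variable $y_v$, including the strengthened ones of [3, Section 5.1]. Nevertheless, it can be far from $P_2(X)$.

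**Theorem 1.** *For every $X$, the stretch of $R_0$ is at most $\Delta$. For spanning trees and even $n\ge8$, there is a two-point instance on which $R_0$ underestimates the minimum power by a factor of at least $n/4$.*

*Proof.* Let $(x,y)\in R_0$. Every distribution on $X$ with mean $x$ satisfies $\mathbb E f_v\le\sum_{e\in\delta(v)}c_ex_e\le\Delta y_v$. This proves the first claim.

Now place sets $V_0,V_1$ of $k=n/2$ nodes at the two points, and put $p=2/k^2$. Let $x_e=p$ on crossing edges. Inside each $V_i$, let $x$ be constant with sum $k-3/2$. Fix a node $v$, say in $V_0$, and draw a tree as follows.

| Probability | Inside $V_0$ | Inside $V_1$ | Crossing edges |
|---|---|---|---|
| $p$ | spanning tree | no edges | all $k$ edges at $v$ |
| $1/2$ | two trees | spanning tree | two, avoiding $v$ |
| $1/2-(k-1)p$ | spanning tree | two trees | two, avoiding $v$ |
| $(k-2)p$ | spanning tree | spanning tree | one, avoiding $v$ |

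Here "two trees" means a spanning forest with two components, each with at least two nodes. The forests are drawn uniformly, and then a completion by crossing edges is drawn uniformly.

Each side contains $k-3/2$ edges in expectation, all equally likely. Hence two crossing edges are expected. Those at $v$ have probability $p$, and by symmetry the others have probability $(2-kp)/(k^2-k)=p$. The mean is therefore $x$, and $\mathbb E f_v=p$.

Thus $(x,p\mathbf 1)\in R_0$. This point has total power $4/k$, while every spanning tree has power at least $2$. ∎

## 4 Polyhedral Properties in the Spanning Tree Case

In this section, $X$ is the set of spanning trees of $G$. Let $H(d)=1+\frac12+\dots+\frac1d$, with $H(0)=0$. For $\lambda\ge0$ and $I\subseteq E$, define

$$\Phi(I)=\sum_{v,t}\lambda_{vt}\,H(|I\cap\delta_t(v)|).$$

For a partition $\mathcal P$ of $V$ and a subtree $I$, let $\mathcal P(I)$ be the number of parts met by $I$. The next lemma combines the harmonic potential used in [12, 17] with the exchange argument behind the bridge lemma of [5].

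**Lemma 3.** *For all $w\in\mathbb R^E$ and $\lambda\ge0$, there are a spanning tree $T$ and an ordering of $V$ with the following property. Suppose subtrees $I$ with weights $\mu_I\ge0$ satisfy $\sum_I\mu_I|I|=n-1$ and*

$$\sum_I\mu_I(\mathcal P(I)-1)\ge|\mathcal P|-1\tag{1}$$

*for every partition $\mathcal P$ of $V$ into intervals. Then*

$$w(T)+\sum_{v,t}\lambda_{vt}f_{vt}(T)\le\sum_I\mu_I\big(w(I)+\Phi(I)\big).\tag{2}$$

*Proof.* Adding a constant to all $w_e$ changes both sides equally, so assume $w\ge0$. Then $\Psi=w+\Phi$ is nonnegative, monotone and submodular. Let $T$ minimize $\Psi$ over $X$, and put $r_e=\Psi(T)-\Psi(T-e)$ for $e\in T$. Since $d\,(H(d)-H(d-1))=1$ for $d\ge1$, the left-hand side of (2) equals $r(T)$.

Let $\mathcal P_\tau$ be the partition of $V$ into the components of $\{e\in T\mid r_e\le\tau\}$. These partitions are nested, so we can order $V$ such that all their parts are intervals.

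Given a subtree $I$, start from $I$ and scan the edges of $T$ by nondecreasing $r_e$. Accept an edge if it joins two components, and let $D$ be the set of rejected edges. Then $I\cup(T\setminus D)$ is a spanning tree. By minimality of $T$ and submodularity,

$$\Psi(T)\le\Psi(I)+\Psi(T\setminus D)\le\Psi(I)+\Psi(T)-r(D).$$

When all edges with $r_e\le\tau$ have been scanned, there are $|\mathcal P_\tau|-\mathcal P_\tau(I)+1$ components and $|\mathcal P_\tau|-1$ unscanned edges. Exactly $\mathcal P_\tau(I)-1$ of these edges will be rejected. Therefore

$$\Psi(I)\ge r(D)=\int_0^\infty(\mathcal P_\tau(I)-1)\,d\tau.$$

Summing with weights $\mu_I$ and using (1), we obtain $\sum_I\mu_I\Psi(I)\ge\int_0^\infty(|\mathcal P_\tau|-1)\,d\tau=r(T)$. ∎

### 4.1 The Two Larger Models

Fix a root $s$. We use variables $p_{vt}$ for $t\in C_v$, and $z_{vtu}$ for edges $vu$ with $c_{vu}\le t$. Write $z_{vu}=\sum_tz_{vtu}$. Let $R_1$ be the projection to $(x,y)$ of the system

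$$x_{uv}=z_{uv}+z_{vu},\qquad x(E)=n-1,\qquad 0\le z_{vtu}\le p_{vt},\tag{3}$$

$$\sum_{v\notin U}\sum_{t\in C_v}\min\Big\{p_{vt},\sum_{u\in U}z_{vtu}\Big\}\ge1\qquad\text{for all }\emptyset\ne U\subseteq V\setminus\{s\},\tag{4}$$

$$y_{vt}\ge\sum_{t'\ge t}p_{vt'},\qquad y_{vt}\ge\sum_{uv\in\delta_t(v)}z_{uv}.\tag{5}$$

Consider the network with arcs $v\to(v,t)$ of capacity $p_{vt}$ and $(v,t)\to u$ of capacity $z_{vtu}$. Constraint (4) says that it carries a unit flow from $s$ to each other node of $V$, as in flow models for broadcast [2]. Hence $R_1$ has an extended formulation of size $O(n^4)$.

**Theorem 2.** *For spanning trees, $R_1$ is a relaxation of $P_1^+(X)$ of stretch at most $1+H(\Delta)$.*

*Proof.* Orient a spanning tree $T$ away from $s$. For each $v$ and $t=f_v(T)$, set $p_{vt}=1$ and $z_{vtu}=1$ for all children $u$ of $v$. Set the other auxiliary variables to zero. This satisfies (3)–(5) whenever $y_{vt}\ge f_{vt}(T)$, so $R_1$ is a relaxation.

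Now take a solution of (3)–(5), vectors $w$ and $\lambda\ge0$, and the ordering of Lemma 3. We decompose the solution into stars, in the spirit of [8]. For each pair $(v,t)$ with $p_{vt}>0$, place consecutive half-open segments of lengths $z_{vtu}/p_{vt}\le1$ on the line, following the ordering of the nodes $u$. Draw $\theta\in[0,1)$ uniformly, and join $v$ to every $u$ whose segment meets $\theta+\mathbb Z$. Give each resulting nonempty star the weight $p_{vt}$ times its probability.

For every interval $U$ of $V$, the stars of $(v,t)$ with a leaf in $U$ have total weight $\min\{p_{vt},\sum_{u\in U}z_{vtu}\}$. Taking singletons shows that the weighted stars sum to $x$. Summing (4) over the parts that avoid $s$ gives (1).

The stars centered at $v$ that meet $\delta_t(v)$ have weight at most $\sum_{t'\ge t}p_{vt'}$. The stars with leaf $v$ that meet $\delta_t(v)$ do so in one edge, and they have weight $\sum_{uv\in\delta_t(v)}z_{uv}$. By (5),

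$$\sum_I\mu_I\Phi(I)\le(H(\Delta)+1)\,\lambda^\top y.$$

Lemmas 3 and 1 complete the proof. ∎

**Theorem 3.** *Let $\varepsilon>0$. Unless P = NP, neither $P_1^+(X)$ nor $P_2(X)$ has tractable relaxations of stretch $(1-\varepsilon)\ln n$ for spanning trees, even on two-point instances.*

*Proof.* For every $\alpha>0$, it is NP-hard to approximate the value of a set cover instance of size $N$ within $(1-\alpha)\ln N$ [9, Corollary 1.5]. Place a node $s$ and one node per set at $0$, and one node per element at $1$. Let $w_e=0$ if $e$ joins $s$ to a set or a set to one of its elements, and $w_e=1$ otherwise. Let $\lambda_v=1$ on set nodes and $\lambda_v=0$ elsewhere.

In a tree with $w(T)=0$, the sets of power one form a cover. Conversely, every cover yields such a tree in which no other set has positive power. So the number $\gamma$ of Lemma 2 is the value of the set cover instance. ∎

### 4.2 The Compact Model

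For $P_3(X)$, we replace stars by subtrees of bounded size. Decompositions of the following kind appear in [1, 11]. We include a proof because our pieces must be edge-disjoint.

**Lemma 4.** *For every integer $q\ge2$, the edges of a tree $T$ can be partitioned into subtrees $I$ with at most $q^{q+1}$ edges each, such that $\sum_If(I)\le(1+2/q)f(T)$.*

*Proof.* Root $T$. Charging each edge to its lower endpoint shows $c(T)\le f(T)$. At each node, sort the child edges by nonincreasing cost and divide them into consecutive groups of $q$, the last possibly smaller. Move every group but the first to its own copy of the node. The power of a copy is at most the average cost of the preceding group, so the total power grows by at most $c(T)/q$.

In the resulting rooted forest, choose a residue $j$ modulo $q$. Split every non-root node of depth congruent to $j$, separating its parent edge from its child edges. Each split adds at most the cost of the parent edge, so some $j$ adds at most $c(T)/q$ in total. The pieces have height at most $q$ and at most $q$ children per node. ∎

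**Theorem 4.** *For spanning trees and every fixed $\varepsilon>0$, the polyhedron $P_3(X)$ has a tractable relaxation of stretch at most $3/2+\varepsilon$.*

*Proof.* Fix $q\ge\max\{2,3/\varepsilon\}$. Introduce a variable $\mu_I\ge0$ for every subtree with between $1$ and $q^{q+1}$ edges, and impose

$$x_e=\sum_{I\ni e}\mu_I,\qquad x(E)=n-1,\qquad(1+2/q)\,y\ge\sum_I\mu_If(I),$$

$$\sum_I\mu_I\big(|V(I)\cap U|-1\big)^+\le|U|-1\qquad\text{for all }\emptyset\ne U\subseteq V.\tag{6}$$

The left-hand side of (6) is supermodular in $U$. Separation thus reduces to submodular minimization, and the system is tractable.

To see that it is a relaxation, set $\mu_I=1$ on the pieces of Lemma 4. Given $U$, replace each piece by an abstract tree on the same nodes in which $V(I)\cap U$ is connected. The union is connected and has $n-1$ edges, so it is a tree. This gives (6).

For any solution, summing (6) over the parts of a partition and subtracting from $\sum_I\mu_I|I|=n-1$ gives (1). Apply Lemma 3 with $\lambda_{vt}=\lambda(t-t^-)$, where $\lambda\ge0$ is a scalar. Let $d_\tau(v)$ be the degree of $v$ in the forest $\{e\in I\mid c_e\ge\tau\}$, and let $N_\tau$ be the number of its non-isolated nodes. Since $H(d)\le(d+1)/2$ and $\sum_vd_\tau(v)\le2N_\tau$,

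$$\Phi(I)=\lambda\int_0^\infty\sum_vH(d_\tau(v))\,d\tau\le\tfrac32\lambda\int_0^\infty N_\tau\,d\tau=\tfrac32\lambda f(I).$$

By Lemma 1, the stretch is at most $\frac32(1+2/q)$. ∎

## 5 Polyhedral Properties in the Arborescence Case

Now let $X$ be the set of spanning arborescences with root $s$. By Lemma 2, it suffices to find faces of $\operatorname{conv}X$ on which the minimum power is hard to estimate. Such faces are obtained by forbidding arcs and requiring each member of a laminar family to be entered once; see, e.g., [4].

### 5.1 Formulas as Faces

A *scoped formula* is built by the following rules, which also specify when a set $O$ of variables satisfies it.

- A nonempty finite set of variables is a formula, called a *leaf*. Every $O$ satisfies it.
- If $F_1$ and $F_2$ have disjoint sets of variables, then $F_1\vee F_2$ and $F_1\wedge F_2$ are formulas, with the usual meaning.
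- If $S$ is a nonempty set of variables of $F$, then $F[S]$ is a formula. It is satisfied if $O$ satisfies $F$ and meets the *clause* $S$.

Let $\operatorname{opt}(F)$ be the smallest size of a satisfying set. It exists because the set of all variables satisfies $F$.

**Lemma 5.** *Given a scoped formula $F$ with $L$ leaves, one can construct in polynomial time a two-point instance and a vector $w\in\mathbb Z^E$ such that the minimum power of a $w$-minimal arborescence is $L+\operatorname{opt}(F)$.*

*Proof.* To each subformula we assign a digraph, called its gadget, with one *off-port* and a set of *on-ports*. Write $a_i$ for the off-port of $F_i$.

- The gadget of a leaf consists of its variables and a new node $a$, with an arc from $a$ to each variable. The node $a$ is both the off-port and the only on-port.
- For $F_1\vee F_2$, join the two gadgets by the arcs $a_1a_2$ and $a_2a_1$. The off-port is $a_1$, and the on-ports are those of both gadgets.
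- For $F_1\wedge F_2$, add the arc $a_1a_2$ and arcs from $a_2$ to all on-ports of $F_1$. The off-port is $a_1$, and the on-ports are those of $F_2$.
- For $F_1[S]$, add a node $a$, the arc $aa_1$, and the arcs $ua$ for $u\in S$. The off-port is $a$, and the on-ports are those of $F_1$.

Call a spanning arborescence of a gadget *tight* if it has $|U|-1$ arcs inside the node set $U$ of every subgadget. Its restriction to $U$ is then a tight arborescence of that subgadget. The root of the restriction is the overall root if this lies in $U$, and otherwise the head of an arc entering $U$. Call a variable *active* if it has an outgoing arc in the arborescence. We claim:

(a) Some tight arborescence is rooted at the off-port and has no active variable.

(b) A set $O$ satisfies the formula if and only if some tight arborescence is rooted at an on-port and has all its active variables in $O$.

Both claims hold for leaves. Claim (a) follows by induction, using the arcs $a_1a_2$ and $aa_1$. For (b), we distinguish three cases.

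For $F_1\vee F_2$, the root is an on-port of some $F_i$, so $O$ satisfies $F_i$ by induction. Conversely, an arborescence for $F_i$ extends through the off-port of the other gadget, where (a) applies.

For $F_1\wedge F_2$, the root is an on-port of $F_2$, and the gadget of $F_1$ can only be entered at an on-port. Hence $O$ satisfies both formulas. Conversely, arborescences for the two formulas are joined by an arc from $a_2$.

For $F_1[S]$, the root is an on-port of $F_1$, and $a$ must be entered from an active variable in $S$. Conversely, any variable in $O\cap S$ can be used to attach $a$. This proves (b).

Let $D$ be the gadget of $F$ together with a root $s$ and arcs from $s$ to all on-ports. Place the variables at $1$ and all other nodes at $0$. On the complete digraph, define the linear function

$$w(T)=|T\setminus D|-\sum_U|T[U]|,$$

where $U$ runs over all gadgets, including that of $F$, and $T[U]$ is the set of arcs of $T$ inside $U$. Then $w(T)\ge-\sum_U(|U|-1)$. Equality holds exactly when $T$ consists of one arc from $s$ to an on-port and a tight arborescence rooted there. By (b), such arborescences exist.

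In each of them, the nodes of power one are the $L$ ports of the leaves and the active variables. All other nodes have power zero. The result follows from (b). ∎

### 5.2 Amplifying a Logarithmic Gap

A label cover instance consists of a bipartite multigraph with edge set $\mathcal E$, an alphabet $\Sigma$, and a partial map $\phi_e\colon\Sigma\to\Sigma$ for each edge. We may assume that no $\phi_e$ is nowhere defined. A labeling $\sigma$ satisfies $e=uv$ if $\phi_e(\sigma_u)=\sigma_v$. The value of the instance is the largest fraction of edges satisfied by one labeling. We use two known results.

- For every constant $d>0$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-d}$, on instances of size $N$ with $|\Sigma|\le N$ [9, Corollary 1.4].
- In time $2^{O(k)}|\Sigma|^{O(1)}$, one can construct a family $\mathcal Q$ of subsets of $\Sigma$ such that, for all disjoint $Y,Z\subseteq\Sigma$ with $|Y|+|Z|\le k$, some $Q\in\mathcal Q$ contains $Z$ and avoids $Y$ [15].

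The first step is a version of the reduction of Lund and Yannakakis [14].

**Lemma 6.** *Given a label cover instance of size $N$ and an integer $b\ge1$, put $m=2|\mathcal E|$. In time $2^{O(b)}N^{O(1)}$, one can construct a family $\mathcal S$ of nonempty subsets of $[m]\times\Sigma$ with these properties:*

1. *If the value is $1$, then the graph of some map $[m]\to\Sigma$ meets every member of $\mathcal S$.*
2. *If the value is less than $1/(8(b+1)^2)$, then every set meeting all members of $\mathcal S$ has at least $(b+1)m$ elements.*

*Proof.* Make $\deg(u)$ copies of each vertex $u$, and identify the set of all copies with $[m]$. Take $\mathcal Q$ for $k=4(b+1)$. For each edge $e=uv$, each copy $i$ of $u$, each copy $j$ of $v$, and each $Q\in\mathcal Q$, include the set

$$\{(i,\sigma)\mid\phi_e(\sigma)\in Q\}\cup\{(j,\sigma)\mid\sigma\notin Q\}.$$

A labeling that satisfies all edges, applied to all copies, proves the first claim.

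Suppose that $O$ meets every member and $|O|<(b+1)m$. For each vertex $u$, choose a copy with the fewest labels in $O$, and let $\Lambda_u$ be its set of labels. Then

$$\sum_{uv\in\mathcal E}(|\Lambda_u|+|\Lambda_v|)\le|O|<k|\mathcal E|/2.$$

Thus at least half of the edges have $|\Lambda_u|+|\Lambda_v|\le k$. For such an edge, $\phi_e(\Lambda_u)$ meets $\Lambda_v$. Otherwise some $Q$ would contain $\Lambda_v$ and avoid $\phi_e(\Lambda_u)$, and $O$ would miss the corresponding set. Independent uniform labels from the nonempty lists satisfy each such edge with probability at least $4/k^2$. So the value is at least $2/k^2=1/(8(b+1)^2)$. ∎

In a scoped formula, this gap can be collected once on every level.

**Lemma 7.** *Given $\mathcal S$ and $h\ge1$, one can construct a scoped formula $F_h$ with $L=(m|\Sigma|)^h$ one-variable leaves and at most $h|\mathcal S|L$ clauses, in time polynomial in these numbers. In the two cases of Lemma 6, it satisfies $\operatorname{opt}(F_h)\le m^h$ and $\operatorname{opt}(F_h)\ge hb\,m^h$, respectively.*

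*Proof.* The variables of $F_j$ are the words of length $j$ over the alphabet $[m]\times\Sigma$. The *pattern* of a word is its sequence of first coordinates. Let $F_0$ be the leaf containing the empty word. Let $F_{j-1}^{i,\sigma}$ be the copy of $F_{j-1}$ in which every variable is prefixed by $(i,\sigma)$. To obtain $F_j$, start with

$$\bigwedge_{i\in[m]}\ \bigvee_{\sigma\in\Sigma}F_{j-1}^{i,\sigma}.$$

For every $S\in\mathcal S$ and every pattern $\iota\in[m]^{j-1}$, add the clause consisting of all words whose first letter is in $S$ and whose remainder has pattern $\iota$. The size bounds follow by induction.

In the first case, let $\Gamma\subseteq[m]\times\Sigma$ be the graph given by Lemma 6. The set $\Gamma^{j-1}$ contains a word of every pattern. By induction, $\Gamma^j$ satisfies $F_j$, and it has $m^j$ elements.

In the second case, let $O$ satisfy $F_j$. For every $i$, select a letter $(i,\sigma_i)$ such that $O$ satisfies $F_{j-1}^{i,\sigma_i}$. At least $m\operatorname{opt}(F_{j-1})$ words of $O$ begin with a selected letter.

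Now fix a pattern $\iota\in[m]^{j-1}$, and consider the words of $O$ whose remainder has this pattern. Their first letters meet every member of $\mathcal S$. There are thus at least $(b+1)m$ different first letters, of which at least $bm$ are not selected. Summing over all patterns gives

$$\operatorname{opt}(F_j)\ge m\operatorname{opt}(F_{j-1})+b\,m^j.$$

The claim follows from $\operatorname{opt}(F_0)=0$. ∎

**Theorem 5.** *Consider the problem of computing the minimum power of a $w$-minimal spanning arborescence, given a two-point instance and $w\in\mathbb Z^E$.*

1. *For every constant $C$, it is NP-hard to approximate this value within $C\log n$.*
2. *For every $\varepsilon\in(0,1)$, it cannot be approximated within $\log^{2-\varepsilon}n$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$.*

*Proof.* Let $\ell=\lceil\log N\rceil$ and $b=h\ell$, with $h$ chosen below. Construct $F_h$ by Lemmas 6 and 7. To make the additive term in Lemma 5 harmless, replace every variable $u$ by $L$ copies $u^1,\dots,u^L$ in the same leaf. Replace every clause $S$ by the $L$ clauses $\{u^l\mid u\in S\}$.

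The new formula $F'$ still has $L$ leaves, and $\operatorname{opt}(F')=L\operatorname{opt}(F_h)$. Indeed, a satisfying set for $F_h$ can be repeated in all $L$ layers, and each layer of a satisfying set for $F'$ satisfies $F_h$.

Apply Lemma 5 to $F'$. The resulting value is $L(1+\operatorname{opt}(F_h))$. It is at most $2Lm^h$ in the first case of Lemma 6 and greater than $hbLm^h$ in the second. An approximation within $hb/2$ therefore distinguishes the cases. The construction takes time $N^{O(h)}2^{O(b)}=2^{O(b)}$. In particular, $\log n\le\kappa b$ for an absolute constant $\kappa$.

For the first claim, choose a constant $h\ge2C\kappa$ and $d=3$. For large $N$, we have $(\log N)^{-d}<1/(8(b+1)^2)$, as Lemma 6 requires. The reduction is polynomial, and $C\log n\le hb/2$.

For the second claim, choose an integer $a$ with $1/(a+1)<\varepsilon$, and put $h=\ell^a$ and $d=2a+3$. The condition of Lemma 6 again holds for large $N$. The reduction is quasi-polynomial, and for large $N$,

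$$hb/2=\tfrac12\,b^{\,2-1/(a+1)}\ge(\kappa b)^{2-\varepsilon}\ge\log^{2-\varepsilon}n.\qquad∎$$

**Corollary 1.** *For spanning arborescences, none of $P_1^+(X)$, $P_2(X)$ and $P_3(X)$ has tractable relaxations of stretch $O(\log n)$ unless P = NP. For $\varepsilon\in(0,1)$, none has tractable relaxations of stretch $\log^{2-\varepsilon}n$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$. Both statements hold for two-point instances.*

*Proof.* For $P_3(X)$, combine Theorem 5 with Lemma 2. The other two cases follow by projection. ∎

## 6 Conclusion

The three polyhedra are equally tractable in the unconstrained case, but connectivity constraints separate them. For spanning trees, passing from node powers to the total power lowers the achievable stretch from about $\ln n$ to a constant, assuming P ≠ NP. Inequalities for single nodes achieve neither bound. For arborescences, all three polyhedra are harder to approximate than the broadcast problem they model, under the same assumption.

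Two quantitative gaps remain. We do not know the best constant for $P_3(X)$ in the spanning tree case. For arborescences, the only upper bound proved here is $\Delta$, and we leave open whether a polylogarithmic stretch is possible.
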